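# The exact cost of the variance floor in estimating the number of states of a Gaussian AR with Markov regime

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a stable, stationary Gaussian autoregression of order $p$ with Markov regime, with $m_0$ distinct states and positive transition probabilities. It is fitted by $m$-state models with arbitrary transitions, uniform initial law, coefficients and standard deviations at most $\log n$, and standard deviations at least $e^{-\lambda}$. For $m\ge m_0$ we prove that the maximal log-likelihood ratio is almost surely $(p+1)(m-m_0)\lambda+o(\log n)$, uniformly from a constant $\lambda_0$ up to $\lambda=cn$, for every $c<c_*$. The constant $c_*$ is given by Kullback–Leibler rates and is the exact threshold for consistency of maximum likelihood. We deduce the minimal penalty per state and a strongly consistent estimator of $m_0$ that needs no prior bound. On a bounded range of orders, BIC with floor $n^{-\gamma}$ is consistent for $\gamma<(2m_0+p+2)/(2p+2)$ and overestimates above this value.

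## 1. Introduction

The purpose of this paper is to determine how fast the maximized likelihood of a Gaussian autoregression with Markov regime (AR-MR) diverges when the model has surplus states and the lower bound on its variances tends to zero. From this rate we obtain the smallest penalty that recovers the number of states.

These models go back to Goldfeld and Quandt [10] and Hamilton [12]. A model with too many states is not identifiable, and Gassiat and Keribin [8] showed that its likelihood ratio can diverge. Liu and Narayan [15] and Gassiat and Boucheron [7] controlled this ratio for finite alphabets by comparison with a Bayesian mixture. Chambaz, Garivier and Gassiat [3] did the same for Poisson and Gaussian emissions. Ríos and Rodríguez [17] carried the method to AR-MR processes, with variances in a fixed compact interval and a penalty of order at least $m^3\log n$. They observed that smaller penalties require the divergence rate of the likelihood ratio, which they left open. Minimal penalties are known for i.i.d. location mixtures (Gassiat and van Handel [9]). Among recent works, Mendes [16] treats penalized least squares, and the analysis of BIC in [21] assumes a regular nesting that excludes the number of states.

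In the Gaussian model the rate depends on the variance floor, because the likelihood is unbounded without one. A fixed floor presupposes knowledge of the true variances, so one wants it to vanish. Hathaway [13] asked how fast such a constraint may be relaxed. For i.i.d. mixtures of known order, Tanaka and Takemura [19] proved that the floor $\exp(-n^d)$, $d<1$, preserves consistency; see Tanaka [18] for the corresponding problem on ratios of scales. These are sufficient conditions, and they do not address the choice of the order.

We show that each surplus state gains $p+1$ times the logarithm of the inverse floor, with error $o(\log n)$, for all floors down to a critical exponential one. We also describe what happens beyond that point. The main difficulty is that covering and mixture arguments lose a multiple of $\log n$ for every parameter. For polynomial floors this loss is as large as the effect to be measured. We remove it by adapting the iterated reparametrization that Yomdin [20] introduced in smooth dynamics. The probabilistic input is that, at most time scales, the matrices defining the likelihood act almost isometrically on subspaces of $\ell^1$, and such a subspace has only finitely many isometries. No mixing condition is imposed on the fitted chain.

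Section 2 describes the model. Sections 3 and 4 state the results, and Section 5 contains the proofs.

## 2. Definitions and preliminary comments

Fix $p\ge0$ and put $q=p+1$. An AR-MR process satisfies
$$Y_t=\langle\theta_{X_t},W_t\rangle+\sigma_{X_t}e_t,\qquad W_t=(1,Y_{t-1},\dots,Y_{t-p})\in\mathbb R^q,$$
where $\{X_t\}$ is a Markov chain on $\{1,\dots,m\}$ with transition matrix $A$. The case $p=1$ is the model of [17], and $p=0$ gives Gaussian hidden Markov models. Let $\Psi_m$ be the set of all $\psi=(\theta,\sigma,A)$ with $\sigma_j>0$. Its dimension is $d_m=m(m+q)$.

The true parameter $\psi_0$ has $m_0$ states. We assume throughout:

**S1** The entries of $A^0$ are at least $a_*>0$. Its invariant law is $\mu$.

**S2** The $e_t$ are i.i.d. $\mathcal N(0,1)$ and independent of $\{X_t\}$.

**S3** The pairs $(\theta_i^0,\sigma_i^0)$ are distinct.

**S4** If $p=1$, the slopes satisfy $\sum_i\mu_i\log|\alpha_i^0|<0$. If $p\ge2$, the companion matrices have joint spectral radius less than one. We observe the stationary solution.

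For $p=1$, explosive regimes and infinite variance are allowed.

**Notation.**

- $\mathcal F_t=\sigma(Y_u:u\le t)$. Given $\mathcal F_{t-1}$, the state $X_t$ has law $\pi_t$ and $Y_t$ has density $f_t$. We have $\pi_t(i)\ge a_*$, $f_t\le C$ and $-\log f_t(Y_t)\le C+e_t^2/2$.
- $g_j(t)=\sigma_j^{-1}\varphi\big((Y_t-\langle\theta_j,W_t\rangle)/\sigma_j\big)$, where $\varphi$ is the standard normal density.
- $M_t(\psi)=\operatorname{diag}\big(g_j(t)/f_t(Y_t)\big)A$ and $M_{t:t'}=M_t\cdots M_{t'}$.
- $|v|$ is the $\ell^1$ norm, and $\|M\|$ is the largest $\ell^1$ norm of a row of $M$.

**Remark.** We use two standard consequences of the assumptions. Let $B_n=n^D$, with $D$ large, if $p=1$, and $B_n=\log n$ otherwise.

**P1** Almost surely, for large $n$ and all $t\le n$, we have $|W_t|,|Y_t|\le B_n$ and $|\sigma^0_{X_t}e_t|\le\log n$. Hence $1/f_t(Y_t)\le e^{C\log^2n}$.

**P2** Let $\ell\ge\log^2n$. On $\{|W_1|\le B_n\}$, the law of $(Y_t)_{t\ge\ell/2-p}$ given $\mathcal F_0$ is within $o(1)$ of its stationary law in total variation. All products $M_{t:t'}(\psi)$ with $t>\ell$ are functions of these variables, up to factors $1+o(1)$. Both errors are uniform as $n\to\infty$.

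Indeed, for $p\ne1$ the variable $Y_t$ is sub-Gaussian. For $p=1$, the spectral radius of $A^0\operatorname{diag}((|\alpha_i^0|\vee\varepsilon)^u)$ has negative derivative at $u=0$ when $\varepsilon$ is small. So products of slopes have a small moment that decays geometrically, and $Y_t$ has a finite moment of positive order. This gives P1.

For P2, couple the hidden chain with a stationary copy by time $\ell/8$ and use the same noise in both. At time $\ell/4$ the regressors differ by $o_P(1)$, so the next $p$ observations can be coupled exactly with probability $1-o(1)$. Finally, $\prod_{u=t}^{t'}f_u(Y_u)$ is a mixture, with weights $\pi_t$, of functions of $Y_{t-p},\dots,Y_{t'}$. Under S1 the true filter forgets its initial condition at a deterministic geometric rate [6].

## 3. The likelihood function

The likelihood conditional on $W_1$, with uniform initial state, is
$$L_n(\psi)=\frac1m\sum_{x_1^n}\prod_{t<n}a_{x_tx_{t+1}}\prod_{t\le n}g_{x_t}(t).$$
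Estimating the initial law would change $\log L_n$ by at most $\log m$. The ratio
$$R_n(\psi)=\frac{L_n(\psi)}{\prod_{t\le n}f_t(Y_t)}=\frac1m\mathbf 1^TM_{1:n}(\psi)\mathbf 1$$
is a martingale of mean one, and $\log R_n(\psi_0)$ is bounded by S1. Define
$$\Psi_{m,n}(\lambda)=\{\psi\in\Psi_m:\ |\theta_j|\le\log n,\ e^{-\lambda}\le\sigma_j\le\log n\ \text{ for all }j\},$$
$$\Lambda_n(m,\lambda)=\max_{\Psi_{m,n}(\lambda)}\log L_n-\log L_n(\psi_0).$$
Fix $\lambda_0\ge0$ with $e^{-\lambda_0}\le\min_i\sigma_i^0$. By Kingman's theorem, the Kullback–Leibler rate
$$K(\psi)=-\lim_n\tfrac1n\log R_n(\psi)=-\inf_\ell\tfrac1\ell\,\mathbb E\log\|M_{1:\ell}(\psi)\|\in[0,\infty]$$
exists almost surely. Put $K_j=\inf_{\Psi_j}K$, so that $K_j=0$ for $j\ge m_0$, and let
$$c_*=\min_{1\le j<m_0}\frac{K_j}{q(m_0-j)},\qquad c_*=\infty\ \text{ if }m_0=1.$$

**Theorem 3.1.** *Assume S1–S4. Then $c_*>0$. For $0<c<c_*$ there are $c',C>0$ such that, almost surely, the following hold for large $n$, uniformly in $\lambda_0\le\lambda\le cn$.*

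1. *For each fixed $m\ge m_0$,*
$$\Lambda_n(m,\lambda)=q(m-m_0)\lambda+o(\log n).$$
2. *For $m<m_0$, $\ \Lambda_n(m,\lambda)\le q(m-m_0)\lambda-c'n$.*
3. *For all $m$ simultaneously, $\ \Lambda_n(m,\lambda)\le q(m-m_0)\lambda+\frac{m^2}2\log(Cn)+Cm\log n$.*

The upper bounds pass to any smaller parameter set and any initial law. The lower bound in part 1 uses the uniform (or estimated) initial law and the growing bound on the coefficients. The next theorem shows that $c_*$ cannot be increased.

**Theorem 3.2.** *Assume S1–S4, $\lambda_n\to\infty$ and $\lambda_n/n\to c\in[0,\infty)$. For every $m$, almost surely,*
$$\frac1n\Lambda_n(m,\lambda_n)\to\max_{1\le j\le m}\{q(m-j)c-K_j\}.$$
*If $c<c_*$, any maximizer of $L_n$ over $\Psi_{m_0,n}(\lambda_n)$ converges almost surely to $\psi_0$, up to labels. If $c>c_*$, its smallest variance tends to zero almost surely.*

*The same holds for mixture models, where the true and fitted regimes are i.i.d., with $K_j$ computed within those models.*

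For normal mixtures with the above bounds on the parameters, this replaces the sufficient condition of [19] by a sharp threshold. The case $c=c_*$ is not decided here.

Three lemmas are needed. The first counts observations near a hyperplane. Counts of this kind for univariate mixtures appear in [4, 19].

**Lemma 3.1.** *Let $\mathcal N_n(\theta,w)=\#\{t\le n:|Y_t-\langle\theta,W_t\rangle|\le w\}$. There are $C,\Gamma>0$ such that, almost surely, for large $n$, all $|\theta|\le\log n$ and all $w>0$,*
$$\mathcal N_n(\theta,w)\le C(nw+\log n),\qquad\mathcal N_n(\theta,n^{1-\Gamma})\le q.$$

The second follows the compactification method of Wald and Leroux [14]. Let $\overline\Psi_m$ be the compact space obtained by allowing $\sigma_j\in[0,\infty]$ and adding to $\mathbb R^q$ its directions at infinity. Put $g_j=0$ at the added points. This extends $M_t$ and $K$ to $\overline\Psi_m$.

**Lemma 3.2.**

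1. *On $\overline\Psi_m$ we have $K\ge K_m$. If $K(\psi)=0$, every true pair $(\theta^0_i,\sigma^0_i)$ occurs in $\psi$. If also $m=m_0$, then $\psi=\psi_0$ up to labels.*
2. *Almost surely, whenever $\psi_n\in\Psi_{m,n}(\Gamma\log n)$ tends to $\psi\in\overline\Psi_m$ along a subsequence, and $E_n$ is a set of at most $q\sqrt n$ times,*
$$\limsup\frac1n\sum_{[t,t']}\log\|M_{t:t'}(\psi_n)\|\le-K(\psi).$$
*The sum runs over the maximal intervals of $\{1,\dots,n\}\setminus E_n$.*
3. *$K_j>0$ for $j<m_0$.*

The third is the main estimate. It says that only states with small variance contribute at the scale $\log n$.

**Lemma 3.3.** *Fix $0\le r\le m$ and $\gamma>0$. Let $\mathcal S_n$ be the set of $\psi\in\Psi_{m,n}(\gamma\log n)$ in which at most $r$ states have $\sigma_j<1/\log n$. Almost surely,*
$$\limsup_n\frac{\sup_{\mathcal S_n}\log R_n}{\log n}\le q\gamma r.$$

## 4. Penalized estimation of the number of states

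For $m_0\le\bar m\le\infty$, let $\widehat m(n)$ be the smallest maximizer, over integers $1\le m\le\bar m$, of
$$\max_{\Psi_{m,n}(\lambda_n)}\log L_n-pen(n,m).$$

**Theorem 4.1.** *Assume S1–S4. Let $\lambda_n$, which may depend on the data, satisfy almost surely $\lambda_n\ge\lambda_0$ eventually and $\limsup\lambda_n/n<c_*$.*

1. *Let $pen(n,m)=qm\lambda_n+c_m\log n$. Suppose that $\bar m<\infty$, or that $\liminf c_m/m^2>1/2$. Almost surely, for large $n$, $\widehat m(n)$ is a minimizer of $c_m$ over $m_0\le m\le\bar m$. In particular, $\widehat m(n)\to m_0$ if $c_m$ is strictly increasing.*
2. *Let $\bar m>m_0$. If a penalty satisfies $pen(n,m_0+1)-pen(n,m_0)\le q\lambda_n-\varepsilon\log n$ eventually, for some $\varepsilon>0$, then almost surely $m_0$ is selected only finitely often.*

On a bounded range, a charge of $q\lambda_n+\varepsilon\log n$ per state therefore succeeds and a charge of $q\lambda_n-\varepsilon\log n$ fails. Any sequence with $\lambda_n\to\infty$ and $\lambda_n=o(n)$ is admissible without knowledge of $\psi_0$.

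**Corollary 4.1.** *Assume S1–S4. Take the floor $\sigma_j\ge n^{-\gamma}$, $\gamma>0$, the BIC penalty $\frac12d_m\log n$, and $m_0<\bar m<\infty$. Put*
$$\gamma_*=\frac{2m_0+p+2}{2(p+1)}.$$
*Almost surely, $\widehat m(n)=m_0$ eventually if $\gamma<\gamma_*$, and $\widehat m(n)>m_0$ eventually if $\gamma>\gamma_*$. For $(1+\varepsilon)$ times the BIC penalty, $\varepsilon>0$, the same holds with $\bar m=\infty$ and threshold $(1+\varepsilon)\gamma_*$.*

Since $\gamma_*>1/2$, the variance floor $1/n$ is safe for every $p$ and $m_0$. For $p=1$, Theorem 4.1 also applies to the first term of the penalty in [17], namely $\sum_{l\le m}\frac{l(l+1)+\rho}2\log n$ with $\rho>2$. That term alone is strongly consistent, with no prior bound, for every $\gamma\le2$.

## 5. Proofs

**Proof of Lemma 3.1.**

For fixed $(\theta,w)$, each time is counted with conditional probability at most $Cw$. The exponential supermartingale gives $\mathbb P(\mathcal N_n>2Cnw+x)\le e^{-x}$. Take $x=C'\log n$, let $\theta$ range over a grid of mesh $1/(nB_n)$, and let $w$ range over dyadic values between $1/n$ and $1$. A union bound, P1 and the Borel–Cantelli lemma give the first assertion.

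For $t_0<\dots<t_k$, let $\Delta_k$ be the determinant with rows $(1,Y_{t_i-k+1},\dots,Y_{t_i})$, and let $\Delta_0=1$. It is affine in $Y_{t_k}$, and its slope is $\Delta_{k-1}$ taken at the times $t_0-1,\dots,t_{k-1}-1$. Since $f_{t_k}\le C$, induction gives $\mathbb E|\Delta_k|^{-1/2}\le C_k$. Hence, almost surely for large $n$, all the $\Delta_q$ with times in $[1,n]$ have modulus at least $n^{-2q-6}$. If $q+1$ residuals are at most $w$, a column operation gives $|\Delta_q|\le CwB_n^p$. The second assertion follows for $\Gamma$ large. □

**Proof of Lemma 3.2.**

*Part 1.* Replacing each added point by an ordinary pair, different from the true ones, increases the likelihood. So we may suppose $\psi\in\Psi_m$, and then $K(\psi)\ge K_m$.

Let $\pi_t^\psi$ and $f_t^\psi$ be the predictive weights and density under $\psi$, and put $h_t=1-\int(f_tf_t^\psi)^{1/2}$. The nonnegative supermartingale $R_n^{1/2}\exp(\sum_{t\le n}h_t)$ is almost surely bounded. Thus $K(\psi)=0$ forces $h_t\to0$ in Cesàro mean.

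For almost every $W_t$, distinct pairs give distinct Gaussian densities, and these are linearly independent. So $h_t$ is at least $\xi(W_t)$ times the squared distance between the two mixing distributions, where $\xi(W_t)>0$ almost surely. By the ergodic theorem this distance tends to zero in Cesàro mean. Since $\pi_t(i)\ge a_*$, every true pair occurs in $\psi$.

If $m=m_0$, relabel the states. Let $\hat\pi_t(i)\propto\pi_t(i)g_i(t)$, and define $\hat\pi_t^\psi$ likewise. Both $\pi^\psi_t-\pi_t$ and $\hat\pi^\psi_t-\hat\pi_t$ tend to zero in Cesàro mean. Since $\pi_{t+1}=\hat\pi_tA^0$ and $\pi^\psi_{t+1}=\hat\pi_t^\psi A$, ergodicity gives $\hat\pi_t(A-A^0)=0$ almost surely. Linear independence yields $A=A^0$.

*Part 2.* Let $M^{(T)}_t$ be $M_t$ with $g_j$ replaced by $g_j\wedge T$. Now $g_j(t)$ is at most $n^\Gamma$ and at most $|Y_t-\langle\theta_j,W_t\rangle|^{-1}$. Lemma 3.1 therefore gives
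$$\sum_{t\le n}\log^+\frac{g_j(t)}T\le\int_T^{n^\Gamma}\mathcal N_n(\theta_j,1/v)\frac{dv}v\le\frac{Cn}T+C\log^2n.$$
For $O$ in a countable base of $\overline\Psi_m$ and integers $\ell,T$, put $\xi=(-T)\vee\sup_O\log\|M^{(T)}_{1:\ell}\|$. This variable is integrable.

Cut time into blocks of length $\ell$. By P1, the incomplete last block and the blocks meeting $E_n$ contribute at most $o(n)$. Submultiplicativity and the ergodic theorem for blocks bound the limsup by $\mathbb E\xi/\ell+Cm/T$ whenever $\psi\in O$.

For each fixed $\psi$, including the added points, $M_{1:\ell}$ is almost surely continuous at $\psi$. Shrink $O$ to $\psi$, let $T\to\infty$, and minimize over $\ell$.

*Part 3.* Take a minimizing sequence for $K$ in $\Psi_j$ with limit $\psi\in\overline\Psi_j$. Part 2, applied along sufficiently fast increasing sample sizes, gives $K_j\ge K(\psi)$. This is positive by part 1. □

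**Proof of Lemma 3.3.**

Fix $s\in[1/2,1)$ and an integer $k\ge2$, and write $d=d_m$. Constants $C$ may depend on $m,s,k,\gamma,\psi_0$. They never depend on $n$, on the block length $\ell$, or on the integer $N$ introduced below.

For a given $n$, multiply $M_t$ by the indicator of
$$|W_t|\le B_n,\qquad\min_i|Y_t-\langle\theta_i^0,W_t\rangle|\le\log n.\tag{5.1}$$
By P1 this eventually changes nothing for $t\le n$. The sequence $M_t$ remains stationary, and $|vM_{1:t}|$ is a supermartingale for every real row vector $v$.

For a random element $\xi$ of a normed space, put
$$[\![\xi]\!]=\operatorname{ess\,sup}\mathbb E(\|\xi\|^s\mid\mathcal F_0).$$
This functional is subadditive, and it is submultiplicative over successive time blocks. Also $[\![M_{1:t}]\!]\le m$. Let
$$H_\ell(\psi)=\big(M_{1:\ell},\ (M_{1:t}\mathbf 1)_{t\le\ell}\big),$$
normed by the larger of the matrix norm and the supremum norm. The maximal inequality gives $\mathbb P(\|H_\ell\|>x\mid\mathcal F_0)\le m/x$. So $[\![H_\ell]\!]\le C$, and the variables $\|H_\ell\|^s$ are uniformly integrable.

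A *chart* is a deterministic $C^k$ map $\chi:Q=(0,1)^d\to\Psi_m$. Write
$$[F]=\max_{1\le|\beta|\le k}\sup_Q\|\partial^\beta F\|,\qquad S_\ell(\chi)=[\![\,[H_\ell\circ\chi]\,]\!].$$
To *subdivide at ratio $\rho$* is to cover $Q$ by at most $(2/\rho)^d$ open subcubes of side $\rho$ and rescale each to $Q$. This multiplies derivatives of order $i$ by $\rho^i$.

*Step 1: concatenation.* We show that
$$S_\ell(\chi)\le1/N\quad\Longrightarrow\quad S_{i\ell}(\chi)\le CN\quad(1\le i\le N).\tag{5.2}$$
The norm $\|F\|_*=\sum_{|\beta|\le k}\sup\|\partial^\beta F\|/\beta!$ is submultiplicative. Write each block matrix as its value at the centre of $Q$ plus a remainder $\Delta$, so that $[\![\|\Delta\|_*]\!]\le C/N$, and expand the product.

A run of consecutive central values is a product at one parameter. It therefore costs a factor of at most $m$, whatever its length. Hence
$$[\![\|M_{1:i\ell}\circ\chi\|_*]\!]\le m(1+Cm/N)^N\le C.$$
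Within each block, the second component of $H$ is such a product times a shift of the second component of $H_\ell$. Summing over the blocks proves (5.2).

Subdividing at ratio $(CN^2)^{-2}$ now covers $\chi(Q)$ by at most $CN^{4d}$ charts with $S_{N\ell}\le1/N$. We call this the *crude refinement*.

*Step 2: initial charts.* Let $\ell_0=\lceil\log^2n\rceil$. We cover the points of $\mathcal S_n$ having positive transitions by at most $n^{q\gamma r}(\log n)^C$ charts with $S_{\ell_0}\le1/\ell_0$. These points are dense in $\mathcal S_n$.

Parametrize each row of $A$ by stick-breaking. For each state, let $\sigma$ range over $(\sigma_*,3\sigma_*)$, with $\sigma_*$ a power of 2, and let $\theta$ range over a cube of side $\sigma_*$. A state with floor $w\le1$ needs at most $w^{-q}(\log n)^C$ such boxes. On a box, the derivatives of $g$ of order at most $k$ are bounded by
$$C\sigma_*^{-1}|W_1|^k\exp\big(-|Y_1-\langle\theta,W_1\rangle|/\sigma\big).\tag{5.3}$$
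If $|W_1|\le\log n$, the supremum of (5.3) over the box has Lebesgue integral in $Y_1$ at most $(\log n)^C$. Jensen's inequality gives $S_1\le(\log n)^C$.

For $p=1$ the slope needs a finer cover. Let $\delta(\alpha)=n^{-D}\vee\min_i|\alpha-\alpha_i^0|$. Cover $[-\log n,\log n]$ by $O(\log n)$ open intervals $I$ of length $|I|\le\inf_I\delta$. Cut each into $O(1+1/\sigma_*)$ open intervals of length at most $\sigma_*|I|$. In (5.3) the factor $|W_1|^k$ becomes $(1+z)^k$, where $z=|I||Y_0|$. There are two cases.

- If $z\le\log^2n$, the previous argument applies.
- If $z>\log^2n$, then (5.1) forces $|I|>n^{-D}$, and the residual is at least $z/2$. So (5.3) is at most $C\sigma_*^{k-1}$, and the allowed values of $Y_1$ have total length at most $2m_0\log n$.

Again $S_1\le(\log n)^C$.

Subdivide to obtain $S_1\le1/\ell_0$, and apply the crude refinement with $N=\ell_0$. Both operations cost a power of $\log n$.

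*Step 3: most lengths are quiet.* From now on $N\ge5$ is fixed. Given $\delta>0$, call $\psi$ *quiet at $\ell$* if, with probability at least $1-\delta$,
$$\sup_{|v|\le1}\ \max_{\ell\le t\le N\ell}\big||vM_{1:t}|-|vM_{1:\ell}|\big|\le\delta.$$
We claim that each $\psi$ is quiet at all but at most $J=J(m,\delta)$ of the lengths $\ell_i=N^i\ell_0$.

For fixed $v$, the process $\zeta_t=\exp(-|vM_{1:t}|)$ is a submartingale in $[0,1]$. In its Doob decomposition, the increasing part has total mean at most 1. The martingale part has total variance at most $\sum_t\mathbb E(\zeta_t-\zeta_{t-1})^2\le1$. By the inequalities of Markov and Doob,
$$\sum_i\mathbb P\Big(\max_{\ell_i\le t\le\ell_{i+1}}|\zeta_t-\zeta_{\ell_i}|>\varepsilon\Big)\le C/\varepsilon^2.$$
Outside an event of probability $\delta/2$ we have $\sup_t\|M_{1:t}\|\le2m/\delta$. There the maps $v\mapsto|vM_{1:t}|$ are uniformly bounded and Lipschitz on the unit ball. Summing the last display over a finite net of vectors $v$, with a suitable $\varepsilon(m,\delta)$, proves the claim.

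*Step 4: near isometries.* There is $\kappa=\kappa(m)\in(0,1)$ with the following property. If $U$ is a linear map of a subspace $V\subset\mathbb R^m$ into itself, then, in the operator norm induced by $|\cdot|$,
$$\|U-\mathrm{Id}\|\le5\kappa\ \text{ and }\ \big||Uv|-|v|\big|\le\varepsilon|v|\ \text{ on }V\quad\Longrightarrow\quad\|U-\mathrm{Id}\|\le\varepsilon/\kappa.\tag{5.4}$$
Otherwise there are maps $U_i=\mathrm{Id}+t_iG_i$ on subspaces $V_i$, with $\|G_i\|=1$, $t_i\to0$ and $\varepsilon_i=o(t_i)$. Along a subsequence, $V_i\to V$ and $G_i\to G\ne0$. For $\tau>0$, the powers $U_i^{\lfloor\tau/t_i\rfloor}$ tend to $e^{\tau G}$, which is therefore an isometry of $V$. The unit ball of $V$ is a polytope, so its isometry group is finite. This forces $G=0$, a contradiction.

*Step 5: quiet parameters separate into boundedly many classes.* Put $B^\psi=M_{4\ell+1:N\ell}(\psi)$.

**Claim.** *For every $\nu$ there is $C_\nu$, depending only on $\nu,m,s$, with the following property. Given $N$ and $\eta>0$, let $\delta$ be small enough, $n$ large enough, and $\ell\ge\ell_0$. Let $\mathcal A$ be a set of parameters quiet at $\ell$ such that*

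- *$[\![H_\ell(\psi)-H_\ell(\psi')]\!]\le\eta$ for $\psi,\psi'\in\mathcal A$;*
- *$\mathbb E\|B^\psi-b^\psi\|^s\le\eta$ for some $b^\psi$ in a common linear space of random matrices of dimension at most $\nu$.*

*Then $\mathcal A$ is a union of at most $C_\nu$ classes, within each of which $[\![H_{N\ell}(\psi)-H_{N\ell}(\psi')]\!]\le C_\nu\eta$.*

In this step constants may depend on $\nu$. The $b^\psi$ form a bounded set. Choose among them a basis of their span whose determinant has at least half the largest possible modulus. Cramer's rule gives $\psi_1,\dots,\psi_\nu\in\mathcal A$ and deterministic coefficients such that
$$B^\psi=\sum_ic_i(\psi)B^{\psi_i}+E^\psi,\qquad|c_i(\psi)|\le2,\qquad\mathbb E\|E^\psi\|^s\le C\eta.\tag{5.5}$$
Divide $\mathcal A$ into boundedly many classes within which $|c(\psi)-c(\psi')|\le\kappa$.

Suppose that the conclusion fails along a sequence with $\delta\to0$ and $n\to\infty$. Then there are $\psi,\psi'$ in one class, and an $\mathcal F_0$-event $G\subset\{|W_1|\le B_n\}$ of positive probability, with
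$$\mathbb E\big(\|H_{N\ell}(\psi)-H_{N\ell}(\psi')\|^s\mid G\big)>C_\nu\eta.\tag{5.6}$$
For $\omega\in\Omega=\{\psi,\psi',\psi_1,\dots,\psi_\nu\}$ and $0\le i<N$, put $T_i^\omega=M_{i\ell+1:(i+1)\ell}(\omega)$. This array is tight under $\mathbb P(\cdot\mid G)$. Pass to a subsequence along which it converges in law and the coefficients converge. We keep the same letters for the limit, so $B^\omega=T_4^\omega\cdots T^\omega_{N-1}$.

By P2, the blocks with $i\ge1$ have the same limit law as under $\mathbb P$. By P2 applied at time $2\ell$, blocks 0 and 1 are independent, in the limit, of the blocks with $i\ge3$.

Let $V_i^\omega$ be the row space of $T_i^\omega$. Quietness gives $|vT_i^\omega T_{i+1}^\omega|=|vT_i^\omega|$ for all $v$ and $1\le i\le N-2$. So $T_{i+1}^\omega$ maps $V_i^\omega$ isometrically into $V_{i+1}^\omega$. The two dimensions have the same law, so the map is almost surely onto.

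Put $\varepsilon_i^\omega=\|T_i^\omega-T_i^\psi\|$. Each $u\in V_3^\psi$ equals $vT_3^\psi$ for a unique $v\in V_2^\psi$, and $|v|=|u|$. Setting $\Phi^\omega u=vT_3^\omega$ defines a linear map $V_3^\psi\to V_3^\omega$ with $|\Phi^\omega u-u|\le\varepsilon_3^\omega|u|$. In the same way we obtain a linear map $\Phi':V_{N-1}^{\psi'}\to V_{N-1}^\psi$ with $|\Phi'w-w|\le\varepsilon_{N-1}^{\psi'}|w|$. Define
$$Z=\|E^\psi\|+\|E^{\psi'}\|+\varepsilon_{N-1}^{\psi'}+\sum_{\omega\in\Omega}\varepsilon_3^\omega(1+\|B^\omega\|).$$
This variable depends only on blocks $i\ge3$, and Fatou's lemma gives $\mathbb EZ^s\le C\eta$. We show that
$$|uB^\psi-u'B^{\psi'}|\le CZ|u|+|u-u'|\qquad(u\in V_3^\psi,\ u'\in V_3^{\psi'}).\tag{5.7}$$

If $Z>\kappa$, this holds because the left side is at most $|u|+|u'|$.

Suppose $Z\le\kappa$. Since $B^\omega$ is isometric on $V_3^\omega$, comparing $u$ with $\Phi^\omega u$ gives $|uB^\omega|\le(1+Z)|u|$. Then (5.5) yields
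$$|uB^\psi-(\Phi^{\psi'}u)B^{\psi'}|\le\big(\kappa(1+Z)+Z\big)|u|\le3\kappa|u|.$$
Define $U$ on $V_{N-1}^\psi$ by $U(uB^\psi)=\Phi'\big((\Phi^{\psi'}u)B^{\psi'}\big)$. It satisfies $\|U-\mathrm{Id}\|\le5\kappa$ and $\big||Uw|-|w|\big|\le3Z|w|$. By (5.4), $\|U-\mathrm{Id}\|\le3Z/\kappa$. Hence $|uB^\psi-(\Phi^{\psi'}u)B^{\psi'}|\le CZ|u|$. Finally,
$$|(\Phi^{\psi'}u-u')B^{\psi'}|=|\Phi^{\psi'}u-u'|\le Z|u|+|u-u'|,$$
which proves (5.7).

Apply (5.7) to corresponding rows of $T_0T_1T_2T_3$ at $\psi$ and $\psi'$. By the isometry property, $|u|\le\|T_0^\psi T_1^\psi\|$, and this bound is independent of $Z$. By telescoping, the difference of the two products of four blocks has $s$-th moment at most $C\eta$. Uniform integrability now gives
$$\limsup\mathbb E\big(\|M_{1:N\ell}(\psi)-M_{1:N\ell}(\psi')\|^s\mid G\big)\le C\eta.$$

It remains to treat the second component of $H$. Telescoping gives the same bound over $t\le2\ell$. For $2\ell<t\le N\ell$,
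$$M_{1:t}\mathbf 1-M_{1:2\ell}\mathbf 1=M_{1:\ell}\,(M_{\ell+1:t}\mathbf 1-M_{\ell+1:2\ell}\mathbf 1).$$
By quietness and P2, this tends to zero in probability, uniformly in $t$. By uniform integrability its $s$-th moment also tends to zero. This contradicts (5.6) when $C_\nu$ is large enough, and the claim is proved.

*Step 6: reparametrization.* We use the Yomdin–Gromov lemma [11, 20]; complete proofs are in [1, 2].

> A semialgebraic subset of $[-1,1]^{d+\nu}$ of dimension at most $d$ is the union of the images of boundedly many $C^k$ maps on $(0,1)^d$ whose derivatives of orders $1,\dots,k$ are bounded by 1. The bound depends only on $d,\nu,k$ and on the number and degrees of the defining polynomials.

Let $S_\ell(\chi)\le1/N$. We show that, for $\delta=\delta(N)$ small and $n$ large, the points of $\chi(Q)$ quiet at $\ell$ are covered by at most $CN^{4d/k}$ charts with $S_{N\ell}\le1/N$.

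Subdivide at ratio $N^{-4/k}$, and let $\chi'$ be one of the pieces. By (5.2), the suprema of the $k$-th derivatives of $H_{N\ell}\circ\chi'$ have $[\![\cdot]\!]\le CN^{1-4s}\le C/N$. Write $H_{N\ell}\circ\chi'=P+\Delta$, where $P$ is the Taylor polynomial of degree $k-1$ at the centre. Then $[\![\|\Delta\|_*]\!]\le C/N$. The values of $P$ lie in the span of its $\nu=\nu(d,k)$ random coefficients.

The same expansion applies to $B^\psi$, which is a shift of $M_{1:(N-4)\ell}$. So the Claim applies with $\eta=C/N$. On each of its boundedly many classes we have $[\![P(u)-P(u_0)]\!]\le C_1/N$, where $u_0$ is a fixed point of the class.

The ball $\{[\![\cdot]\!]\le1\}$ in the span of the coefficients is compact. Choose in it a basis $(\xi_i)$ of maximal determinant, and write
$$P(u)-P(u_0)=(C_1/N)^{1/s}\sum_iz_i(u)\xi_i.$$
The $z_i$ are deterministic polynomials of degree less than $k$. By Cramer's rule, $|z_i|\le1$ on the class.

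Apply the Yomdin–Gromov lemma to the graph of $z$ over $\{u\in Q:\max_i|z_i(u)|\le1\}$. The class is covered by boundedly many maps $h:Q\to Q$ with $[h]\le C$ and $[z\circ h]\le C$. By the chain rule, $S_{N\ell}(\chi'\circ h)\le C/N$. A last subdivision, at a ratio independent of $N$, gives $S_{N\ell}\le1/N$.

*Step 7: counting.* Let $i_n=\lceil\log n/\log N\rceil$, so that $\ell_{i_n}\ge n$. Start from the charts of Step 2. For each set of at most $J$ levels $i<i_n$, use the crude refinement at those levels and Step 6 at the others. By Step 3, the resulting charts cover a dense subset of $\mathcal S_n$. Their number is at most
$$n^{q\gamma r}(\log n)^C\,(i_n+1)^J\,(CN^{4d})^J\,(CN^{4d/k})^{i_n}=n^{q\gamma r+4d/k+\log C/\log N+o(1)}.$$
Given $\varepsilon>0$, choose $k$ and then $N$ so that this is at most $n^{q\gamma r+\varepsilon}$ for large $n$.

On each final chart, $\mathbb E\sup_Q\|H_{\ell_{i_n}}\circ\chi\|^s\le C$. Hence, for the truncated matrices,
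$$\mathbb E\Big(\sup_{\mathcal S_n}\max_{t\le n}R_t\Big)^s\le Cn^{q\gamma r+\varepsilon}.$$
Apply Markov's inequality and the Borel–Cantelli lemma along $n=2^i$. Since $\mathcal S_t\subset\mathcal S_n$ for $n/2\le t\le n$, the limsup in the lemma is at most $(q\gamma r+2\varepsilon)/s$. Let $\varepsilon\to0$ and $s\to1$. □

**Proof of Theorem 3.1.**

Lemma 3.2 gives $c_*>0$.

*Lower bound.* Fix $\psi\in\Psi_j$ with $j\le m$, and add $m-j$ states of standard deviation $e^{-\lambda}$. Let the $i$-th new state interpolate observations $(i-1)q+1,\dots,iq$. This is almost surely possible because the determinants $\Delta_p$ do not vanish. The coefficients do not depend on $n$, so they are eventually bounded by $\log n$.

Let each new state be kept with probability $1/2$ and otherwise lead to the next one. The last leads uniformly to the states of $\psi$, whose transitions are unchanged. Retain only the paths that spend exactly $q$ steps in each new state. For large $n$, whenever $e^{-\lambda}$ is at most the smallest standard deviation of $\psi$, this gives
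$$\Lambda_n(m,\lambda)\ge q(m-j)\lambda+\log R_n(\psi)-C(m,\psi).\tag{5.8}$$
With $\psi=\psi_0$ we obtain the lower bound in part 1.

*Very small variances.* Call a state *wide* if its standard deviation is at least $n^{-\Gamma}$, and *narrow* otherwise. Let $\psi\in\Psi_{m,n}(\lambda)$ have $j$ wide states. Obtain $\psi^\flat$ by raising the narrow standard deviations to $n^{-\Gamma}$.

By Lemma 3.1, each narrow state has at most $q$ exceptional times at which its residual is at most $n^{1-\Gamma}$. At those times its density falls by at most the ratio of the standard deviations. At all other times it increases. Therefore
$$\log R_n(\psi)\le\log R_n(\psi^\flat)+q(m-j)(\lambda-\Gamma\log n)^+.\tag{5.9}$$

Next, for fixed $j\ge0$ and with $K_0=\infty$,
$$\limsup_n\ \sup\ \tfrac1n\log R_n(\psi^\flat)\le-K_j,\tag{5.10}$$
where the supremum is over $m\le\sqrt n$ and all such $\psi$. To see this, let $E_n$ be the set of exceptional times.

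- Paths that use a narrow state outside $E_n$ contribute at most $\exp(Cn\log^2n-n^2/2)$.
- The other paths contribute at most $e^{C|E_n|\log^2n}\prod\|M_{t:t'}(\tilde\psi)\|$. The product runs over the maximal intervals outside $E_n$, and $\tilde\psi$ consists of the wide states, with their rows increased to be stochastic. There are no such paths if $j=0$.

Compactness and Lemma 3.2 give (5.10).

If $j<m_0$, then $q(m_0-j)c<K_j$. So (5.9) and (5.10) give, for $m\le\sqrt n$ and $\lambda\le cn$,
$$\log R_n(\psi)\le q(m-m_0)\lambda-c'n.\tag{5.11}$$
This proves part 2.

*Part 1.* Fix $m\ge m_0$, any sequence $\lambda_n\in[\lambda_0,cn]$, and maximizers $\psi_n$. By (5.8) and (5.11), $\psi_n$ eventually has at least $m_0$ wide states. Then (5.8) and (5.9) give $\log R_n(\psi_n^\flat)\ge-C$. By Lemma 3.2,
$$\text{every limit point }\psi\text{ of }\psi_n\text{ satisfies }K(\psi)=0.\tag{5.12}$$
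Such a point contains all the true pairs. Hence, for large $n$ and uniformly in $\lambda$, a maximizer has at most $m-m_0$ states with standard deviation below $1/\log n$.

For $\lambda\le\Gamma\log n$, apply Lemma 3.3 with $r=m-m_0$ and with $\gamma$ in an arbitrarily fine finite grid of $(0,\Gamma]$. For larger $\lambda$, apply it to $\psi_n^\flat$ with $\gamma=\Gamma$, and use (5.9).

*Part 3.* Here we follow the mixture method of [3, 7, 15, 17]. Let $Q_m$ be the law of the hidden path when the rows of $A$ have independent Dirichlet$(1/2,\dots,1/2)$ priors. The inequality of [5], also used in [7, 17], states that for every $A$ and every path,
$$\frac{p_A(x_1^n)}{Q_m(x_1^n)}\le\Big(\prod_{i=0}^{n-1}\frac{2i+m}{2i+1}\Big)^m\le(Cn)^{m(m-1)/2}.$$
By P1, on $\Psi_{m,n}(\Gamma\log n)$ we may round each pair $(\theta_i,\sigma_i)$ to a deterministic grid of $n^C$ points, losing at most 1 in log-likelihood. For each of the $n^{Cm}$ choices, the likelihood ratio with path law $Q_m$ has mean one. Markov's inequality, summed over $m$ and $n$, gives almost surely, for large $n$ and all $m$,
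$$\log R_n(\psi^\flat)\le\tfrac{m(m-1)}2\log(Cn)+Cm\log n.$$
If $j\ge m_0$, combine this with (5.9). If $j<m_0$ and $m\le\sqrt n$, use (5.11). If $m>\sqrt n$, use (5.9) together with $qm_0\lambda\le Cm^2$. □

**Proof of Theorem 3.2.**

The upper bound follows from (5.9) and (5.10). The lower bound follows from (5.8), applied to a minimizing sequence in each $\Psi_j$.

Take $m=m_0$. If $c<c_*$, consistency follows from (5.12) and Lemma 3.2. If $c>c_*$, the limit of $\Lambda_n/n$ is positive. By (5.10), parameters with $m_0$ wide states have log-likelihood ratio at most $o(n)$. The maximizer therefore eventually has a narrow state.

A mixture likelihood is at most $m$ times the likelihood $L_n$ with equal rows, and the two differ only in their first factor. In the proof of (5.10), increase all rows in the same way. The limit points then have equal rows, so the bound holds with $K_j$ computed among mixtures. For the lower bound, give each interpolating component weight $1/n$, which costs $O(\log n)$. The argument for $m=m_0$ is unchanged. □

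**Proof of Theorem 4.1.**

Subtract $\log L_n(\psi_0)-qm_0\lambda_n$ from the criterion. By Theorem 3.1, the result is

- at most $-c'n+O(\log n)$ for $m<m_0$;
- equal to $-(c_m+o(1))\log n$ for each fixed $m\ge m_0$;
- at most $\frac{m^2}2\log(Cn)+(Cm-c_m)\log n$ for all $m$.

If $\liminf c_m/m^2>1/2$, the last bound excludes all $m$ beyond a fixed value. This proves part 1. Part 2 follows from
$$\Lambda_n(m_0+1,\lambda_n)-\Lambda_n(m_0,\lambda_n)=q\lambda_n+o(\log n).\qquad\square$$

**Proof of Corollary 4.1.**

Apply Theorem 4.1 with $\lambda_n=\gamma\log n$ and $c_m=(1+\varepsilon)d_m/2-q\gamma m$, where $\varepsilon\ge0$. This sequence is convex, and $c_{m_0+1}-c_{m_0}=q\big((1+\varepsilon)\gamma_*-\gamma\big)$. □

## References

[1] G. Binyamini and D. Novikov. The Yomdin–Gromov algebraic lemma revisited. *Arnold Math. J.* 7 (2021).

[2] D. Burguet. A proof of Yomdin–Gromov's algebraic lemma. *Israel J. Math.* 168 (2008).

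[3] A. Chambaz, A. Garivier and E. Gassiat. A minimum description length approach to hidden Markov models with Poisson and Gaussian emissions. Application to order identification. *J. Statist. Plann. Inference* 139 (2009).

[4] J. Chen, X. Tan and R. Zhang. Inference for normal mixtures in mean and variance. *Statist. Sinica* 18 (2008).

[5] L. Davisson, R. McEliece, M. Pursley and M. Wallace. Efficient universal noiseless source codes. *IEEE Trans. Inform. Theory* 27 (1981).

[6] R. Douc, E. Moulines and T. Rydén. Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Ann. Statist.* 32 (2004).

[7] E. Gassiat and S. Boucheron. Optimal error exponents in hidden Markov models order estimation. *IEEE Trans. Inform. Theory* 49 (2003).

[8] E. Gassiat and C. Keribin. The likelihood ratio test for the number of components in a mixture with Markov regime. *ESAIM Probab. Stat.* 4 (2000).

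[9] E. Gassiat and R. van Handel. Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* 59 (2013).

[10] S. Goldfeld and R. Quandt. A Markov model for switching regressions. *J. Econometrics* 1 (1973).

[11] M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque* 145–146 (1987).

[12] J. Hamilton. A new approach to the economic analysis of nonstationary time series and the business cycle. *Econometrica* 57 (1989).

[13] R. Hathaway. A constrained formulation of maximum-likelihood estimation for normal mixture distributions. *Ann. Statist.* 13 (1985).

[14] B. Leroux. Maximum-likelihood estimation for hidden Markov models. *Stochastic Process. Appl.* 40 (1992).

[15] C.-C. Liu and P. Narayan. Order estimation and sequential universal data compression of a hidden Markov source by the method of mixtures. *IEEE Trans. Inform. Theory* 40 (1994).

[16] E. F. Mendes. Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.

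[17] R. Ríos and L.-A. Rodríguez. Penalized estimate of the number of states in Gaussian linear AR with Markov regime. arXiv:0807.2726.

[18] K. Tanaka. Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when penalty is imposed on the ratios of the scale parameters. arXiv:0710.2183.

[19] K. Tanaka and A. Takemura. Strong consistency of MLE for finite mixtures of location-scale distributions when the scale parameters are exponentially small. arXiv:math/0605148.

[20] Y. Yomdin. Volume growth and entropy. *Israel J. Math.* 57 (1987).

[21] Bayesian information criterion for general hidden Markov models: consistency and optimal error exponents. arXiv:2612.43516.
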